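\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Optimization With Nonlocal Derivatives:\\ A Short Proof of the Local Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal gradients and Hessians replace derivatives by kernel averages of
difference quotients. Nagaraj used them in gradient descent and in Newton's
method, and showed that the iterates approach the classical ones as the kernel
concentrates. The original proof rests on two localization theorems from the
literature, three inductive error estimates, and $\Gamma$-convergence. We give a
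short, self-contained proof. In polar coordinates, the mean value theorem and
dominated convergence show that the nonlocal derivatives converge along every
convergent sequence of points. One can then pass to the limit directly in the
definition of each algorithm. The argument needs less regularity than the
original one, and for exact linesearch it gives convergence of the whole
sequence. We also prove the companion bound for stochastic descent.
\end{abstract}

\section{Introduction}\label{sec:intro}
A derivative at a point is determined by the values of a function arbitrarily
close to that point. A \emph{nonlocal} derivative compares the function with its
values over a whole region, weighted by an interaction kernel. Since it is an
integral, it makes sense for many functions that cannot be differentiated, and it
can be put in place of the gradient or the Hessian in an optimization algorithm.

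The kernels come in a family $\rho_n$ which concentrates at the origin as
$n\to\infty$. The basic question about the resulting algorithms is whether they
reduce to the classical ones in this limit. The central result of Nagaraj
\cite{N} is that they do: for each $k$, the $k$-th nonlocal iterate $x^{k,n}$
approaches the $k$-th classical iterate $x^k$.

After the first step, the nonlocal derivative is evaluated at a point which
itself depends on $n$. In \cite{N} the error is therefore split into a part due
to the operator and a part due to the point. The first requires a uniform
localization theorem, and the second is estimated with one more derivative of
the objective. Our proof avoids this splitting. A difference quotient of a $C^1$
function converges just as easily at a moving point as at a fixed one, and hence
so does an average of difference quotients.

\subsection{Contributions}
The convergence result of \cite{N} is stated there once for each algorithm, as
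Theorems 2.5, 2.6 and 4.4. It is accompanied by Theorem 2.9, the main result on
stochastic descent. We prove all four.
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Method & In \cite{N} & Here & Gain\\
\midrule
Prescribed steps & Thm.~2.5 & Thm.~\ref{thm:gd} & $C^1$ for $C^2$; uniform in $k$ for summable steps\\
Exact linesearch & Thm.~2.6 & Thm.~\ref{thm:ls} & $C^1$ for $C^2$; the whole sequence converges\\
Newton & Thm.~4.4 & Thm.~\ref{thm:newton} & no derivative of the Newton map is needed\\
Stochastic descent & Thm.~2.9 & Thm.~\ref{thm:sgd} & same bound\\
\bottomrule
\end{tabular}
\end{center}
For the first three, the only tools are the mean value theorem, dominated
convergence, and two moments of the sphere. No localization theorem is quoted.
The convergence $x^{k,n}\to x^k$ is obtained without dividing integrals into near
and far parts, without tracking errors from step to step, and without
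$\Gamma$-convergence. This is the simplification that we claim. Our proof of the
stochastic bound is also shorter than the one in \cite{N}, but it is a form of
the textbook argument and we claim no novelty for it. The auxiliary results of
\cite{N} on restricted gradients, Taylor approximants and alternative Hessians
are neither used nor treated here.

\subsection{Prior Work}
The only earlier proof of these statements that we know is that of \cite{N}. It
quotes the locally uniform convergence of nonlocal gradients from Mengesha and
Spector \cite[Theorem 1.1]{MS}, and the uniform convergence of nonlocal Hessians
from Lellmann, Papafitsoros, Sch\"onlieb and Spector \cite[Theorem 1.4]{LPSS}.
Lemmas \ref{lem:grad} and \ref{lem:hess} below are sequential forms of their
results, and the moments of the sphere enter their proofs as well. Later work
writes the nonlocal gradient on $\R^D$ as a convolution of the classical one
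(\cite{AR,CKS}). Closest to our approach is that of Arroyo-Rabasa \cite{AR}, who
expresses first order radial operators as superpositions of spherical ones and
localizes them through the Gauss--Green theorem.

Averages of random difference quotients are standard in derivative-free
optimization, both for gradients (\cite{FKM,NS}) and for Hessians (\cite{BG}).
Lemma \ref{lem:sub} uses the sphere-to-ball identity of \cite{FKM}, and is an
analog for radial kernels of the approximate subgradient property of Gaussian
smoothing in \cite{NS}. Descent with directional nonlocal gradients is studied in
\cite{TDZ,NH}.

Our other devices are classical too. They are the quantile coupling of real
random variables (\cite{B}), convergence along moving points, known as continuous
convergence (\cite{RW}), the limit argument showing that exact linesearch is a
closed map (\cite{Z}), and the telescoping sum for subgradient methods
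(\cite{BM}, \cite[Chapter 14]{SB}). Our contribution is to combine these into a
direct proof.

\subsection{Notation and Review}
Throughout, $\Omega\subset\R^D$ is open. The further assumptions of \cite{N},
that $\Omega$ is bounded, smooth and simply connected, are not imposed. We write
$\|\cdot\|$ for the Euclidean norm, $B_\delta(x)$ for an open ball, $I_D$ for the
identity matrix, and $Hu$ for the Hessian of $u$. The class $Lip(\Omega,M)$
consists of the functions with $|u(x)-u(y)|\le M\|x-y\|$ for all $x,y\in\Omega$.
The kernels $\rho_n(h)$ depend only on $\|h\|$ and satisfy
\begin{equation}\label{eq:rho}
\rho_n\ge0,\qquad \int_{\R^D}\rho_n=1,\qquad
\lim_{n\to\infty}\int_{\|h\|>\delta}\rho_n=0\quad\text{for every }\delta>0 .
\end{equation}
A subsequence of the kernels again satisfies \eqref{eq:rho}, so every statement
below also holds along subsequences.

We place all the kernels on one probability space. Let $e$ be uniform on the unit
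sphere, and let $t$ be uniform on $(0,1)$ and independent of $e$. Let
$r_n\in(0,\infty)$ be the least radius with $\int_{\|h\|\le r_n}\rho_n=t$. Then
$r_n\le\delta$ exactly when $t\le\int_{\|h\|\le\delta}\rho_n$. By polar
coordinates and \eqref{eq:rho},
\begin{equation}\label{eq:coupling}
r_ne\ \text{ has density }\rho_n,\qquad\text{and}\qquad r_n\to0\ \text{ for every }t .
\end{equation}

\subsection{Nonlocal Operators}
\subsubsection{First Order Operators}
For $u\in Lip(\Omega,M)$ and $x\in\Omega$, the nonlocal gradient is
\[
\nabla_nu(x)=D\int_\Omega\frac{u(x)-u(y)}{\|x-y\|}\,\frac{x-y}{\|x-y\|}\,\rho_n(x-y)\,dy .
\]
With $y=x+r_ne$ this becomes
\begin{equation}\label{eq:grad}
\nabla_nu(x)=\E\Big[D\,\frac{u(x+r_ne)-u(x)}{r_n}\,e\Big],
\end{equation}
where the quotient is read as $0$ if $x+r_ne\notin\Omega$. The vector in brackets
has norm at most $DM$.

\subsubsection{Second Order Operators}
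For $u\in C^2(\R^D)$ with bounded Hessian, the nonlocal Hessian of
\cite[Definition 1.1]{LPSS} is
\[
H_nu(x)=\frac{D(D+2)}2\int_{\R^D}\frac{u(x+h)-2u(x)+u(x-h)}{\|h\|^2}
\Big(\frac{hh^T}{\|h\|^2}-\frac{I_D}{D+2}\Big)\rho_n(h)\,dh .
\]
With $h=r_ne$ this becomes
\begin{equation}\label{eq:hess}
H_nu(x)=\E\Big[\frac{u(x+r_ne)-2u(x)+u(x-r_ne)}{r_n^2}\,W\Big],\qquad
W=\frac D2\big((D+2)ee^T-I_D\big).
\end{equation}
This is the operator that \cite{N} takes from \cite{LPSS} and calls $H_n^4$. Its
constant is misprinted in \cite{N} as $D(D+1)/2$. With that constant the first
nonlocal Newton step would tend to $(D+2)/(D+1)$ times the classical step, so the
correction is necessary.

The weights in \eqref{eq:grad} and \eqref{eq:hess} recover a vector $a$ and a
symmetric matrix $S$ from their values along a random direction:
\begin{equation}\label{eq:moments}
\E\big[D\,(a^Te)\,e\big]=a,\qquad \E\big[(e^TSe)\,W\big]=S .
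\end{equation}
We verify these identities in section \ref{app:moments}.

\subsection{Paper Organization}
Section \ref{sec:first} treats the first order methods, and section
\ref{sec:example} works out an example. Section \ref{sec:second} treats Newton's
method, and section \ref{sec:conc} contains closing remarks. The proofs are
collected in the appendix, section \ref{sec:app}.

\section{$1^{\text{st}}$ Order Nonlocal Methods}\label{sec:first}
Both forms of gradient descent depend on the following fact.

\begin{lemma}\label{lem:grad}
Let $u\in C^1(\Omega)\cap Lip(\Omega,M)$. If $x_n\to x\in\Omega$, then
$\nabla_nu(x_n)\to\nabla u(x)$.
\end{lemma}

\subsection{Nonlocal Gradient Descent}
Starting from a common point $x^{0,n}=x^0\in\Omega$, we compare
\begin{equation}\label{eq:gd}
x^{k+1}=x^k-\alpha^k\nabla u(x^k)\qquad\text{and}\qquad
x^{k+1,n}=x^{k,n}-\alpha^{k,n}\nabla_nu(x^{k,n}).
\end{equation}
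As in \cite{N}, the classical iterates are assumed to stay in $\Omega$. When we
assert that $x^{k,n}\to x^k$, it is part of the assertion that $x^{k,n}$ is
defined for all large $n$.

\subsubsection{Prescribed Stepsize}
\begin{theorem}\label{thm:gd}
Let $u\in C^1(\Omega)\cap Lip(\Omega,M)$, and let $\alpha^{k,n}=\alpha^k$ be
arbitrary real numbers. Then $x^{k,n}\to x^k$ as $n\to\infty$, for every $k$. If
moreover $\sum_k|\alpha^k|<\infty$ and the nonlocal iterates stay in $\Omega$,
then $\sup_k\|x^{k,n}-x^k\|\to0$.
\end{theorem}

The first assertion, applied to finitely many indices at once, gives
\cite[Theorem 2.5]{N}. Both hypotheses of the second assertion are also made in
\cite{N}. In that setting, therefore, the final points converge as well:
$\lim_kx^{k,n}\to\lim_kx^k$.

\subsubsection{Optimal Stepsize}
Fix $I=[0,A]$ with $A>0$. In exact linesearch, $\alpha^k$ minimizes
$u(x^k-\alpha\nabla u(x^k))$ and $\alpha^{k,n}$ minimizes
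$u(x^{k,n}-\alpha\nabla_nu(x^{k,n}))$. Each minimum is taken over those
$\alpha\in I$ for which the argument lies in $\Omega$.

\begin{theorem}\label{thm:ls}
Let $u\in C^1(\Omega)\cap Lip(\Omega,M)$, and use exact linesearch in
\eqref{eq:gd}.
\begin{itemize}
\item[(a)] Suppose that each segment $x^k-I\,\nabla u(x^k)$ lies in $\Omega$ and
that each $\alpha^k$ is unique. Then $\alpha^{k,n}\to\alpha^k$ and
$x^{k,n}\to x^k$ for every $k$, whichever minimizers $\alpha^{k,n}$ are chosen.
\item[(b)] Suppose instead that all the $x^{k,n}$ exist and lie in one compact
set $V\subset\Omega$. Then there is a single subsequence of $n$ along which
$(x^{k,n},\alpha^{k,n})$ converges for every $k$, and the limits form a run of
the classical method with exact linesearch.
\end{itemize}
\end{theorem}

In \cite[Theorem 2.6]{N} the search is over all of $I$, the proof takes
$\alpha^k$ to be unique, and the conclusion is convergence along subsequences
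that depend on $k$. Part (a) contains that theorem. Part (b) uses the compact set
that is also fixed in \cite{N}, and covers the case in which the classical search
has ties.

\subsection{Nonlocal Stochastic Gradient Descent}
In this subsection $\Omega$ and $u$ are convex, and $u$ need not be
differentiable. The nonlocal gradient then satisfies the subgradient inequality
up to a small error.

\begin{lemma}\label{lem:sub}
Let $u\in Lip(\Omega,M)$ be convex, and let
$\overline{B_\delta(x)}\subset\Omega$. For all $y\in\Omega$,
\[
(y-x)^T\nabla_nu(x)\le u(y)-u(x)+2M\delta+(D+1)M\|y-x\|\int_{\|h\|>\delta}\rho_n .
\]
\end{lemma}

\begin{definition}
For $\epsilon\ge0$, the set $\partial_\epsilon u(x)$ consists of the vectors $z$
with $(y-x)^Tz\le u(y)-u(x)+\epsilon$ for every $y\in\Omega$.
\end{definition}

The $\epsilon$-SGD algorithm of \cite{N} starts at $x^1=0$. For $k=1,\dots,K$ it
draws a random vector $g^k$ with $\E[g^k\mid x^k]\in\partial_\epsilon u(x^k)$ and
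sets $x^{k+1}=x^k-\alpha g^k$. The points $x^1,\dots,x^K$ are assumed to lie in
$\Omega$, and the output is $\bar x=\frac1K\sum_{k=1}^Kx^k$.

\begin{theorem}\label{thm:sgd}
Let $B,M>0$ and let $u$ be convex. Run $\epsilon$-SGD with
$\alpha=B/(M\sqrt K)$, and suppose that $\|g^k\|\le M$ almost surely for each
$k$. Then every $x^*\in\Omega$ with $\|x^*\|\le B$ satisfies
\[
\E[u(\bar x)]-u(x^*)\le\frac{BM}{\sqrt K}+\epsilon .
\]
For $\hat\epsilon>\epsilon$, the right side is at most $\hat\epsilon$ once
$K\ge B^2M^2/(\hat\epsilon-\epsilon)^2$.
\end{theorem}

Taking $x^*$ to be a minimizer on the ball gives \cite[Theorem 2.9]{N}. To apply
it to nonlocal gradients, let $\Omega$ be bounded, $u\in Lip(\Omega,M)$,
$V\subset\Omega$ compact, and $\epsilon>0$. Choosing first $\delta$ small and
then $n$ large in Lemma \ref{lem:sub} gives
$\nabla_nu(x)\in\partial_\epsilon u(x)$ for all $x\in V$. Let $g^k$ be the vector
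in brackets in \eqref{eq:grad} at $x=x^k$, with a fresh sample of $(t,e)$ at each
step. Theorem \ref{thm:sgd} then applies with $DM$ in place of $M$, provided the
iterates stay in $V$.

\section{Stylized Example: A Tie in the Linesearch}\label{sec:example}
When the classical search has a tie, one cannot choose in advance which classical
step is approached. Take $D=1$, $\Omega=(-12,12)$, and $\rho_n$ uniform on
$[-1/n,1/n]$. Let $u\in C_c^2(\Omega)$ equal $-\cos x$ on $[-10,10]$. For
$|x|\le9$, formulas \eqref{eq:grad} and \eqref{eq:hess} give
\begin{equation}\label{eq:example}
\nabla_nu(x)=c_n\sin x,\quad H_nu(x)=d_n\cos x,\qquad
c_n=\E\,\frac{\sin r_n}{r_n},\quad d_n=\E\,\frac{2-2\cos r_n}{r_n^2}.
\end{equation}
Here $0.8<c_n<1$ and $c_n\to1$. Start at $x^0=-\pi/2$ with $A=5\pi/2$. The
classical segment is $[-\pi/2,2\pi]$, so both $\pi/2$ and $5\pi/2$ are optimal
steps. The nonlocal segment stops short of $2\pi$, and its only optimal step is
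$\pi/(2c_n)$. No subsequence of these steps tends to $5\pi/2$. This explains the
form of the two parts of Theorem \ref{thm:ls}.

\section{$2^{\text{nd}}$ Order Nonlocal Methods}\label{sec:second}
In this section $u\in C^2(\R^D)$ has bounded gradient and Hessian. This includes
the compactly supported functions considered in \cite{N}. The nonlocal gradient
is still taken over $\Omega$, which may be all of $\R^D$.

\begin{lemma}\label{lem:hess}
If $x_n\to x$, then $H_nu(x_n)\to Hu(x)$.
\end{lemma}

\subsection{Nonlocal Newton's Method}
Put $f=(Hu)^{-1}\nabla u$ and $f_n=(H_nu)^{-1}\nabla_nu$ at those points of
$\Omega$ where the respective inverses exist. For real stepsizes $\beta^k$ and
$x^{0,n}=x^0$, we compare
\begin{equation}\label{eq:newton}
x^{k+1}=x^k-\beta^kf(x^k)\qquad\text{and}\qquad
x^{k+1,n}=x^{k,n}-\beta^kf_n(x^{k,n}).
\end{equation}

\begin{theorem}\label{thm:newton}
Suppose that the classical iteration is defined, that is, $x^k\in\Omega$ and
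$Hu(x^k)$ is invertible for each $k$.
\begin{itemize}
\item[(a)] For every $k$, $x^{k,n}\to x^k$ as $n\to\infty$.
\item[(b)] Suppose also that $x^k\to x^*\in\Omega$, where $\nabla u(x^*)=0$ and
$Hu(x^*)$ is invertible, and that $0\le\beta^k\le b<2$ for all large $k$. Then
for large $n$ the whole nonlocal iteration is defined, and
$\sup_k\|x^{k,n}-x^k\|\to0$.
\end{itemize}
\end{theorem}

Part (a) is \cite[Theorem 4.4]{N}, without its assumptions on $f$ and on the
uniform continuity of $(Hu)^{-1}$. The comparison with quadratic convergence in
\cite[Theorem 4.5]{N} follows as it does there.

\begin{corollary}
Let $\epsilon>0$. At each step $k$ where the classical estimate
$\|x^k-x^*\|\le C\|x^{k-1}-x^*\|^2$ holds, there is an $N$ such that
\[
\|x^{k,n}-x^*\|<C\|x^{k-1}-x^*\|^2+\epsilon\qquad\text{for }n>N .
\]
Under the hypotheses of (b), one $N$ serves for all such $k$.
\end{corollary}
\begin{proof}
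Combine Theorem \ref{thm:newton} with the triangle inequality.
\end{proof}

The induction in \cite{N}, like part (a), gives a threshold $N$ that depends on
$k$. A descent condition on the $\beta^k$ is not enough to remove this
dependence. In the example \eqref{eq:example} we have $f=\tan$ and $f_n=q_n\tan$
with $q_n=c_n/d_n$. The two integrands have ratio $(r_n/2)\cot(r_n/2)$, so
$0.9<q_n<1$. Let $a_k$ decrease strictly from $a_0=3/5$ to the limit $1/2$, and
take $x^0=a_0$ and $\beta^k=(a_k+a_{k+1})/\tan a_k$. Then $x^k=(-1)^ka_k$, and
$u(x^k)$ decreases strictly. For $0<|x|\le a_k$,
\[
1\le q_n\beta^k\,\frac{\tan x}{x}\le1+q_n\frac{a_{k+1}}{a_k},
\]
so $|x^{k,n}|\le (q_n)^ka_k$ by induction. Thus $\sup_k|x^{k,n}-x^k|\ge1/2$ for
every $n$.

\section{Concluding Remarks}\label{sec:conc}
The passage to the limit uses very little about the algorithms. It applies to any
update that is a continuous function of finitely many earlier iterates and of the
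gradients and Hessians at those iterates, for example to momentum methods. It
gives no rate in $n$. A rate would require quantitative information on the
concentration of the kernels and on the continuity of the derivatives of $u$.

\section{Appendix}\label{sec:app}
\subsection{Moments of the Sphere}\label{app:moments}
By symmetry, $\E[ee^T]$ is a multiple of $I_D$. Its trace is $1$, so it equals
$I_D/D$, which is the first identity in \eqref{eq:moments}. A standard Gaussian
vector $G\in\R^D$ has a uniform direction independent of its length, and
$\E\|G\|^4=D(D+2)$. Since
$\E[G_iG_jG_kG_l]=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$,
\[
D(D+2)\,\E\big[(e^TSe)\,ee^T\big]=\E\big[(G^TSG)\,GG^T\big]=2S+(\tr S)I_D .
\]
Subtracting $D\,\E[e^TSe]\,I_D=(\tr S)I_D$ and dividing by $2$ gives the second
identity.

\subsection{Proof of Lemmas \ref{lem:grad} and \ref{lem:hess}}
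\begin{proof}
Fix $(t,e)$. By \eqref{eq:coupling}, the segment with endpoints $x_n\pm r_ne$
shrinks to $x$. In Lemma \ref{lem:grad} it therefore lies in $\Omega$ for large
$n$, and the mean value theorem gives a point $\xi_n$ on it with
\[
\frac{u(x_n+r_ne)-u(x_n)}{r_n}=\nabla u(\xi_n)^Te\longrightarrow\nabla u(x)^Te .
\]
In Lemma \ref{lem:hess}, the mean value theorem for second differences gives a
point $\zeta_n$ on it with
\[
\frac{u(x_n+r_ne)-2u(x_n)+u(x_n-r_ne)}{r_n^2}=e^THu(\zeta_n)\,e\longrightarrow e^THu(x)\,e .
\]
For all $n,t,e$, these quotients are bounded in absolute value by $M$ and by the
supremum of the operator norm of $Hu$, respectively. Dominated convergence thus
applies in \eqref{eq:grad} and \eqref{eq:hess}. By \eqref{eq:moments}, the limits
are $\nabla u(x)$ and $Hu(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd}}
\begin{proof}
We have $x^{0,n}=x^0$. If $x^{k,n}\to x^k$, then $x^{k,n}\in\Omega$ for large
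$n$, and Lemma \ref{lem:grad} applied to \eqref{eq:gd} gives
$x^{k+1,n}\to x^{k+1}$. This proves the first assertion. For the second,
\[
\sup_k\|x^{k,n}-x^k\|\le\sum_{j\ge0}|\alpha^j|\,\|\nabla_nu(x^{j,n})-\nabla u(x^j)\| .
\]
The $j$-th term tends to $0$ and is at most $(D+1)M|\alpha^j|$, so the sum tends
to $0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ls}}
\begin{proof}
By definition,
\begin{equation}\label{eq:opt}
u\big(x^{k,n}-\alpha^{k,n}\nabla_nu(x^{k,n})\big)\le u\big(x^{k,n}-\alpha\nabla_nu(x^{k,n})\big)
\end{equation}
for each $\alpha\in I$ such that the point on the right lies in $\Omega$.

(a) Suppose that $x^{k,n}\to x^k$, as is the case for $k=0$. By Lemma
\ref{lem:grad}, $\nabla_nu(x^{k,n})\to\nabla u(x^k)$. For large $n$ the whole
nonlocal search segment therefore lies in $\Omega$, and $\alpha^{k,n}$ exists.
Passing to the limit in \eqref{eq:opt} shows that every limit point of
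$(\alpha^{k,n})_n$ is a classical optimal step, and so equals $\alpha^k$. As $I$
is compact, $\alpha^{k,n}\to\alpha^k$. Now \eqref{eq:gd} gives
$x^{k+1,n}\to x^{k+1}$.

(b) Since $V\times I$ is compact, along a diagonal subsequence
$(x^{k,n},\alpha^{k,n})$ has a limit $(x^k,\alpha^k)\in V\times I$ for every $k$.
By Lemma \ref{lem:grad}, $x^{k+1}=x^k-\alpha^k\nabla u(x^k)$. If $\alpha\in I$
and $x^k-\alpha\nabla u(x^k)\in\Omega$, then \eqref{eq:opt} holds for all large
$n$ in the subsequence. Its limit says that $\alpha^k$ is optimal.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sub}}
\begin{proof}
Let $z_r$ be the expectation in \eqref{eq:grad} over $e$ alone, with $r_n=r$
fixed. Suppose first that $r\le\delta$. We have $\E e=0$, and the ratio of the
surface area of $B_r(x)$ to its volume is $D/r$. By the divergence theorem for
Lipschitz functions, $z_r$ is the mean of $\nabla u$ over $B_r(x)$. At almost
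every $w$ in this ball, convexity gives
\[
(y-x)^T\nabla u(w)\le u(y)-u(w)+(w-x)^T\nabla u(w)\le u(y)-u(x)+2M\delta ,
\]
so $(y-x)^Tz_r$ obeys the same bound. If $r>\delta$, then $\|z_r\|\le DM$ gives
\[
(y-x)^Tz_r\le u(y)-u(x)+(D+1)M\|y-x\| .
\]
Averaging over $r_n$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd}}
\begin{proof}
Expand $\|x^{k+1}-x^*\|^2=\|x^k-x^*-\alpha g^k\|^2$ and sum over $k$. Almost
surely,
\[
2\alpha\sum_{k=1}^K(x^k-x^*)^Tg^k
=\|x^*\|^2-\|x^{K+1}-x^*\|^2+\alpha^2\sum_{k=1}^K\|g^k\|^2\le2B^2 .
\]
By convexity and the definition of $\partial_\epsilon u$,
\[
u(\bar x)-u(x^*)-\epsilon\le\frac1K\sum_{k=1}^K(x^k-x^*)^T\,\E[g^k\mid x^k].
\]
The variables on the right are bounded, and the $k$-th summand has the same
expectation as $(x^k-x^*)^Tg^k$. The expectation of the right side is therefore
at most $B^2/(\alpha K)=BM/\sqrt K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:newton}}
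\begin{proof}
Invertible matrices form an open set, on which inversion is continuous. By Lemmas
\ref{lem:grad} and \ref{lem:hess}, if $x_n\to x\in\Omega$ and $Hu(x)$ is
invertible, then $f_n(x_n)$ is defined for large $n$ and
\begin{equation}\label{eq:f}
f_n(x_n)\to f(x).
\end{equation}

(a) If $x^{k,n}\to x^k$, then \eqref{eq:newton} and \eqref{eq:f} give
$x^{k+1,n}\to x^{k+1}$. The claim follows by induction.

(b) We may assume $b\ge1$. Put $\eta=2/b-1>0$. Then $|1-\beta|+\beta\eta\le1$ on
$[0,b]$, because the left side is convex and equals $1$ at both endpoints. Since
$f(x)=x-x^*+o(\|x-x^*\|)$, for every small $\delta>0$ the map $f$ is defined on
$V=\overline{B_\delta(x^*)}\subset\Omega$ and satisfies
$\|f(x)-(x-x^*)\|<\eta\delta$ there. The same holds for $f_n$ when $n$ is large,
for otherwise a convergent subsequence of points of failure would contradict
\eqref{eq:f}. For such $n$, all $x\in V$ and all $\beta\in[0,b]$,
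\[
\|x-\beta f_n(x)-x^*\|\le(|1-\beta|+\beta\eta)\,\delta\le\delta .
\]
Choose $k_0$ so that $x^k\in B_\delta(x^*)$ and $\beta^k\in[0,b]$ for all
$k\ge k_0$. By (a), for large $n$ we have $x^{k_0,n}\in V$ and
$\|x^{k,n}-x^k\|\le2\delta$ for $k\le k_0$. From step $k_0$ on, both sequences
stay in $V$. Hence $\sup_k\|x^{k,n}-x^k\|\le2\delta$ for large $n$, and $\delta$
can be taken arbitrarily small.
\end{proof}

\end{document}
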